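\documentclass[a4paper]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}

\title{Reducing Duplications of Bounded Length to Substitutions, with Redundancy $(7t/4+o(1))\log n$ for $t$ Palindromic Duplications of Fixed Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We study codes of length $n$ that correct $t$ tandem or palindromic duplications and deletions, which may overlap. The alphabet size, the number $t$ and the maximum error length $\ell$ are fixed. We first prove that the loss of synchronization caused by these errors costs only $o(\log n)$ redundant symbols. For every $\varepsilon>0$ and large $n$, any code of length $n$ that corrects $t$ \emph{substitutions} over an alphabet of size $\lceil n^\varepsilon\rceil$ yields a duplication correcting code with at most $\varepsilon\log n$ additional redundancy. If all lengths up to $\ell$ occur, a converse holds with alphabet size $\ell+1$. For errors of one fixed length, we then show that redundancy $(7t/4+o(1))\log n$ suffices. For $t\geq5$ palindromic duplications, this improves the best published coefficient $2t-1$, which comes from codes for arbitrary bursts. The results are existential, and it remains open whether the sphere packing coefficient $t$ is attainable for all $t$.
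\end{abstract}

\section{Introduction}
Data that is stored in the genome of a living cell is copied at every cell division, and the copying occasionally repeats a short segment. In a tandem duplication the segment is repeated as it is, and in a palindromic duplication it is repeated backwards. For instance, duplicating $CGT$ in $ACGTTA$ gives $ACGT\underline{CGT}TA$ in the first case and $ACGT\underline{TGC}TA$ in the second. Lenz, Wachter-Zeh and Yaakobi \cite{Lenz17} asked how much redundancy these errors require, and how this compares with arbitrary burst insertions. They treated a single error and later listed codes for multiple errors as an open problem \cite{Lenz19}.

Tandem duplications of one length preserve a root of the word \cite{Jain17}. The root gives every error an address that the other errors do not change, and the optimal redundancy for $t$ errors is $t\log n+O(1)$ \cite{Kovacevic18}. No comparable invariant is available for palindromic duplications of length at least two. Indeed, over alphabets of even size, codes that correct arbitrarily many of them are known to have asymptotic rate zero \cite{Yohananov23}. For $t$ palindromic duplications, Zabokritskiy \cite{Zabokritskiy26} proved the lower bound $t\log n-O(1)$. The best published upper bound that we know for $t\geq2$ is $(2t-1)\log n+O(\log\log n)$. It is due to En Gad \cite{EnGad26} and holds for arbitrary bursts of bounded length. Sun and Ge \cite{Sun26} asked in which regimes the structure of duplications allows substantially better codes than those designed for bursts.

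In this paper we construct a replacement for the root. All results assume that the alphabet size $q$, the number of errors $t$ and the maximum error length $\ell$ are fixed, while $n$ grows. Theorem~\ref{thm:pieces} selects an $n^{-\varepsilon}$ fraction of all words and cuts each of them into short, numbered pieces. Whenever at most $2t$ errors lead from one selected word to another, every error acts on a single piece and the numbering is preserved. This has two consequences.
\begin{itemize}
\item Any mixture of tandem and palindromic duplications and deletions of length at most $\ell$ can be corrected by means of a substitution correcting code over an alphabet of size $\lceil n^\varepsilon\rceil$ (Theorem~\ref{thm:hamming}).
\item If all errors have the same length, redundancy $(7t/4+o(1))\log n$ suffices (Theorem~\ref{thm:main}). The proof uses codes for substitutions that always switch between two halves of the alphabet, which we construct in Section~\ref{sec:bipartite}.
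\end{itemize}

Several tools are borrowed. Cutting a word at the occurrences of a pattern is a standard step for deletion codes \cite{Brakensiek18}, and so is the restriction to words without long repeats, see for example \cite{EnGad26}. The difficulty is that errors create and destroy such occurrences. To make confusable words agree on their cuts, we combine the exponential mechanism of differential privacy \cite{McSherry07} with correlated sampling \cite{Holenstein09}, in the spirit of the rounding scheme of \cite{Kindler08}. The building blocks in Section~\ref{sec:bipartite} are constant weight codes of the type introduced by Graham and Sloane \cite{Graham80}.

\subsection{Preliminaries}
Words are taken over $\Z_q$ with $q\geq2$, and logarithms have base $q$. We write $|\ve{x}|$ for the length of $\ve{x}$ and $\ve{x}^{\mathrm R}$ for its reversal. A \emph{tandem duplication} of length $|\ve{v}|$ maps $\ve{uvw}$ to $\ve{uvvw}$, and a \emph{palindromic duplication} maps it to $\ve{uv}\ve{v}^{\mathrm R}\ve{w}$. The inverse operations are the \emph{tandem} and \emph{palindromic deletions}. We always regard the second copy as the inserted or deleted block, which allows us to follow individual symbols through a sequence of errors.

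Fix $t\geq1$ and a nonempty set $\cL\subseteq\{1,\dots,\ell\}$. An \emph{error} is any of the four operations above with length in $\cL$. Errors are applied one after another and may involve symbols inserted earlier. Let $d(\ve{x},\ve{y})$ be the least number of errors that turn $\ve{x}$ into $\ve{y}$, or $\infty$ if this is impossible. The \emph{burst distance} $d_{\mathrm B}$ is defined in the same way, except that a step may insert or delete an arbitrary substring with length in $\cL$.

A code $\cC\subseteq\Z_q^n$ corrects $t$ errors if and only if $d(\ve{x},\ve{y})>2t$ for all distinct codewords. We denote the least redundancy $n-\log|\cC|$ of such a code by $R_\cL(n,t)$. Such a code in particular corrects $t$ errors of any one of the four types. Similarly, $H(N,Q,t)$ denotes the least value of $\log(Q^N/|\cC|)$ over all codes $\cC\subseteq\Z_Q^N$ with minimum Hamming distance greater than $2t$. The \emph{density} of a code is the fraction of the ambient space that it occupies. Unless stated otherwise, implied constants may depend on $q,t,\ell$ and $\varepsilon$, and $n$ is sufficiently large in terms of these parameters. We abbreviate $\lambda=2t\ell$.

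\section{Decomposition of Words under Duplications and Deletions}\label{sec:pieces}
\subsection{Anchors and Their Signatures}
A short duplication cannot place a nonzero symbol deep inside a run of zeros. The ends of long runs are therefore suitable places for cutting a word.

\begin{definition}[Anchor]
An \emph{anchor} of $\ve{x}$ is a position $p$ with $x_p\neq0$. Its \emph{strength} is the number of consecutive zeros directly in front of it.
\end{definition}

\begin{lemma}\label{lem:cut}
Cut a word in front of some anchors of strength at least $2\ell$, and apply one error. None of these anchors is deleted, and their strengths change by at most $\ell$. Cutting the new word in front of the same symbols gives the same pieces, except that one piece gains or loses a substring with length in $\cL$.
\end{lemma}
\begin{proof}
Suppose that a deleted block contains one of the anchors. The block is a copy or a reversed copy of the substring $\ve{v}$ in front of it, and $\ve{v}$ lies within the $2\ell$ positions preceding the anchor. Hence the block consists of zeros, a contradiction. A deleted block thus lies inside one piece. An inserted block joins the piece that contains the last symbol of $\ve{v}$.

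A deletion lowers the strength of a surviving anchor by at most $\ell$. A duplication lowers it only if $\ve{v}$ ends in the run in front of the anchor and contains a nonzero symbol. In that case fewer than $\ell$ zeros of the run lie to the left of the inserted block. So no error lowers the strength of a surviving anchor by more than $\ell$. Applying this to the inverse error bounds the increase. \qed
\end{proof}

For the rest of this section, fix $0<\varepsilon<1$ and define the constants
\[
\gamma=\frac{\varepsilon}{6},\quad K=\left\lceil\frac2\gamma\right\rceil,\quad \eta=\frac{\varepsilon}{5\lambda^2K},\quad J=\left\lceil\frac4\eta\right\rceil,\quad J'=2J+2\lambda,
\]
as well as the lengths
\[
L=\lceil\gamma\log n\rceil,\quad \kappa=\lceil3\log n\rceil,\quad k=(2J'+1)\kappa+J',\quad W=q^{5L}.
\]
An anchor is called \emph{strong} if its strength is at least $L$.

\begin{definition}[Regular word]\label{def:regular}
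A word $\ve{x}\in\Z_q^n$ is \emph{regular} if
\begin{enumerate}
\item[(a)] no substring of length $\kappa$ occurs at two different positions,
\item[(b)] any $2k+1$ consecutive positions contain at most $K$ strong anchors, and the last $k$ positions contain none,
\item[(c)] any $W$ consecutive positions contain an anchor of strength at least $4L$.
\end{enumerate}
\end{definition}
At least half of all words are regular, as is verified in Appendix~\ref{app:regular}. By (a), all strengths in a regular word are at most $\kappa$.

\begin{definition}[Signature]
Let $p$ be a strong anchor of strength $r$ in a regular word $\ve{x}$. Its \emph{signature} is
\[
\sigma_{\ve{x}}(p)=(r,\;x_px_{p+1}\cdots x_{p+k-1})\in\mathcal{A},\qquad \mathcal{A}=\{0,\dots,n\}\times\Z_q^k .
\]
We equip $\mathcal{A}$ with the metric
\[
\rho\big((r,\ve{u}),(r',\ve{u}')\big)=|r-r'|+k-\mathrm{lcs}(\ve{u},\ve{u}'),
\]
where $\mathrm{lcs}$ is the length of a longest common subsequence.
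\end{definition}
The next two lemmas show that the signatures within a word are far apart, whereas errors move only few signatures, and only slightly.

\begin{lemma}\label{lem:separation}
Distinct strong anchors of a regular word have signatures at distance greater than $J'$.
\end{lemma}
\begin{proof}
Otherwise, deleting $J'$ symbols from each of the two windows of length $k$ leaves the same word of length $(2J'+1)\kappa$. The deletions divide this word into at most $2J'+1$ parts that are contiguous in both windows, and one part has length at least $\kappa$. Its offsets in the two windows differ by at most $J'$, while the anchors are more than $L>J'$ positions apart. Hence this part occurs at two different positions, which contradicts (a). \qed
\end{proof}

\begin{lemma}\label{lem:stability}
Let a sequence of at most $2t$ errors turn a regular word $\ve{y}$ into a regular word $\ve{x}$. Then every anchor $p$ of $\ve{y}$ of strength at least $2L$ becomes a strong anchor $p'$ of $\ve{x}$, and
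\begin{enumerate}
\item[(i)] the map $p\mapsto p'$ is increasing, and its image contains all anchors of $\ve{x}$ of strength at least $2L+\lambda$,
\item[(ii)] $\rho(\sigma_{\ve{y}}(p),\sigma_{\ve{x}}(p'))\leq2\lambda$ for all such $p$,
\item[(iii)] $\sigma_{\ve{y}}(p)=\sigma_{\ve{x}}(p')$ for all but at most $\lambda K$ of them.
\end{enumerate}
\end{lemma}
\begin{proof}
By repeated use of Lemma~\ref{lem:cut}, the anchor survives and its strength changes by at most $\lambda$. Errors preserve the order of surviving symbols, and the same argument for the reversed sequence completes (i).

Let $I$ symbols be inserted and $I'$ symbols be deleted in total, so that $I+I'\leq\lambda$. Among the $k$ symbols of $\ve{x}$ starting at $p'$, at least $k-I$ are inherited from $\ve{y}$. These are the first surviving symbols of $\ve{y}$ from position $p$ on, so at most $I'$ of them lie beyond position $p+k-1$. The two windows therefore have a common subsequence of length $k-\lambda$, which gives (ii).

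For (iii), mark a symbol of $\ve{y}$ if some error deletes it or inserts a block directly behind it. At most $\lambda$ symbols are marked. An unmarked substring stays contiguous, and an unmarked prefix stays a prefix. Since strengths are less than $k$, the signature of $p$ is unchanged unless there is a mark within distance $k$ of $p$. By (b), each mark affects at most $K$ anchors. \qed
\end{proof}

\subsection{Common References for Confusable Words}
Cutting at all anchors above a threshold does not work, since an error can move an anchor across the threshold and thereby renumber all later pieces. Instead, the cuts will be prescribed by a perturbed list of signatures that confusable words have in common.

\begin{definition}[Reference]
A \emph{reference} is a sequence $\ve{s}=(s_1,\dots,s_a)$ of $a\leq n$ elements of $\mathcal{A}$ whose first components are at least $3L$. It \emph{fits} a regular word $\ve{x}$ if there are strong anchors $p_1<\dots<p_a$ of $\ve{x}$ that include all anchors of strength at least $4L$ and satisfy $\rho(\sigma_{\ve{x}}(p_i),s_i)\leq J$ for all $i$.
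\end{definition}
The anchors $p_i$ are unique by Lemma~\ref{lem:separation}, and their strengths are at least $3L-J\geq2L$.

For $\sigma\in\mathcal{A}$, let $\nu_\sigma$ be the probability distribution on $\mathcal{A}$ with $\nu_\sigma(s)$ proportional to $n^{-\eta\rho(\sigma,s)}$. The triangle inequality, applied to these weights and to their sum, gives
\begin{equation}\label{eq:ratio}
\nu_\sigma(s)\leq n^{2\eta\rho(\sigma,\sigma')}\,\nu_{\sigma'}(s).
\end{equation}
An element at distance $j$ from $\sigma$ is reached in $j$ steps, each of which changes the first component by one, or deletes one symbol and inserts one. There are thus at most $(2+qk^2)^j$ such elements. As the sum of the weights is at least one and $k=O(\log n)$, we obtain
\begin{equation}\label{eq:tail}
\nu_\sigma\{s:\rho(\sigma,s)\geq j\}\leq n^{-\eta j/2}\qquad\text{for all } j\geq1 .
\end{equation}

Every regular word $\ve{x}$ now defines a random reference. For each strong anchor $p$, from left to right, draw an independent sample from $\nu_{\sigma_{\ve{x}}(p)}$, and retain the samples whose first component is at least $3L$. Let $P_{\ve{x}}$ be the distribution of the resulting sequence. By \eqref{eq:tail}, with probability at least $1-1/n$ all samples are within distance $J$ of their signatures, and then the reference fits $\ve{x}$.

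Let $B(\ve{x})$ be the set of regular words $\ve{y}$ with $d(\ve{x},\ve{y})\leq2t$. It contains $\ve{x}$ and has size $O(n^{2t})$.

\begin{lemma}\label{lem:leakage}
Let $\Lambda=3n^{4\varepsilon/5}$. For every regular word $\ve{x}$,
\[
\sum_{\ve{s}}\;\max_{\ve{y}\in B(\ve{x})}P_{\ve{y}}(\ve{s})\leq\Lambda .
\]
\end{lemma}
\begin{proof}
Fix $\ve{y}\in B(\ve{x})$ and apply Lemma~\ref{lem:stability}. Let $P$ be the distribution of the reference obtained by sampling only at the anchors of $\ve{y}$ of strength at least $2L$. Let $P'$ be the distribution obtained by sampling only at their images in $\ve{x}$. By \eqref{eq:ratio} and parts (ii) and (iii),
\[
P(\ve{s})\leq n^{4\eta\lambda^2K}P'(\ve{s})=n^{4\varepsilon/5}P'(\ve{s}).
\]
By part (i), all other anchors of the two words have strength less than $2L+\lambda$. By \eqref{eq:tail}, the probability that a sample at one of them is retained is at most $\xi=n^{1-\eta(L-\lambda)/2}$ for either word. It follows that $P_{\ve{x}}\geq(1-\xi)P'\geq P'/2$ and that $P_{\ve{y}}\leq P+e_{\ve{y}}$, where $e_{\ve{y}}$ is a nonnegative function of total mass at most $\xi$. Therefore
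\[
P_{\ve{y}}\leq2n^{4\varepsilon/5}P_{\ve{x}}+e_{\ve{y}},
\]
and the sum in the lemma is at most $2n^{4\varepsilon/5}+|B(\ve{x})|\,\xi$. The last term tends to zero, because $L\to\infty$. \qed
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:pieces}
Fix $q,t,\cL$ and $0<\varepsilon<1$. For all large $n$ there is a set $X\subseteq\Z_q^n$ of density at least $n^{-\varepsilon}$ with the following property. Every $\ve{x}\in X$ has a factorization $\ve{x}=\ve{x}^{(1)}\cdots\ve{x}^{(n)}$ into possibly empty pieces of length at most $n^\varepsilon$, such that
\begin{equation}\label{eq:pieces}
\sum_{i=1}^n d_{\mathrm B}\big(\ve{x}^{(i)},\ve{y}^{(i)}\big)\leq d(\ve{x},\ve{y})
\end{equation}
for all $\ve{x},\ve{y}\in X$ with $d(\ve{x},\ve{y})\leq2t$.
\end{theorem}
\begin{proof}
For every reference $\ve{s}$, draw an independent uniform number $U_{\ve{s}}\in(0,1)$. A regular word $\ve{x}$ \emph{claims} $\ve{s}$ if $U_{\ve{s}}\leq P_{\ve{x}}(\ve{s})/(2\Lambda)$. We put $\ve{x}$ into $X$ if it claims a reference that fits it, and no word in $B(\ve{x})$ claims any other reference.

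Let $\ve{s}$ fit $\ve{x}$. By Lemma~\ref{lem:leakage}, the probability that some word in $B(\ve{x})$ claims a reference other than $\ve{s}$ is at most $1/2$, and this event is independent of $U_{\ve{s}}$. So $\ve{x}$ enters $X$ with reference $\ve{s}$ with probability at least $P_{\ve{x}}(\ve{s})/(4\Lambda)$. These events are disjoint for different $\ve{s}$, and hence $\Pr[\ve{x}\in X]\geq1/(8\Lambda)$. We fix an outcome in which $X$ has density at least $1/(16\Lambda)\geq n^{-\varepsilon}$.

Cut each $\ve{x}\in X$ in front of the anchors that its reference prescribes, and append empty pieces until there are $n$ pieces. By (c), each piece has length at most $W\leq n^\varepsilon$.

Let $\ve{x},\ve{y}\in X$ with $d(\ve{x},\ve{y})\leq2t$. By the definition of $X$, both words have the same reference $\ve{s}$. Take a shortest sequence of errors from $\ve{y}$ to $\ve{x}$. By Lemma~\ref{lem:stability}, the $i$-th prescribed anchor of $\ve{y}$ becomes a strong anchor of $\ve{x}$ whose signature is within distance $J+2\lambda$ of $s_i$. The signature of the $i$-th prescribed anchor of $\ve{x}$ is within distance $J$ of $s_i$. By Lemma~\ref{lem:separation}, these two anchors coincide. The errors thus carry the cuts of $\ve{y}$ to the cuts of $\ve{x}$. Along the way all these anchors have strength at least $2L-\lambda\geq2\ell$, so Lemma~\ref{lem:cut} applies to each error and gives \eqref{eq:pieces}. \qed
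\end{proof}

\section{Codes for Bipartite Substitutions}\label{sec:bipartite}
An error of length $\ell$ changes the parity of $\lfloor|\ve{u}|/\ell\rfloor$ for the piece $\ve{u}$ that it hits. This motivates the following metric, which we study here independently of duplications.

\begin{definition}[Bipartite distance]
Let $V=\Z_2\times\Z_Q$. We call the two components of an element its \emph{side} and its \emph{colour}. For $v,v'\in V$, let $\partial(v,v')$ be $0$ if $v=v'$, be $1$ if the sides differ, and be $2$ otherwise. For $\ve{x},\ve{y}\in V^N$, let $\partial(\ve{x},\ve{y})=\sum_i\partial(x_i,y_i)$.
\end{definition}
A greedy choice gives codes of minimum distance greater than $2t$ and density of order $(NQ)^{-2t}$. We will do better by taking a random union of algebraic codes, each of which lives on a small sphere. In this section, implied constants depend only on $t$, and $N$ is large in terms of $t$.

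\subsection{Codes on a Sphere}
Let $m=\lceil N^{3/4}\rceil$. For $\ve{x},\ve{c}\in V^N$, let $D(\ve{x},\ve{c})$ be the set of coordinates at which their sides differ. The \emph{sphere} with centre $\ve{c}$ is
\[
S(\ve{c})=\{\ve{x}\in V^N:\ |D(\ve{x},\ve{c})|=m,\ x_i=c_i\text{ for all }i\notin D(\ve{x},\ve{c})\}.
\]
Every word lies on exactly $M=\binom NmQ^m$ spheres.

\begin{lemma}\label{lem:blocks}
Every sphere can be partitioned into at most $(2NQ)^t$ codes of minimum bipartite distance greater than $2t$.
\end{lemma}
\begin{proof}
Choose a prime $p$ with $NQ\leq p\leq2NQ$, and identify $\{1,\dots,N\}\times\Z_Q$ with a subset of $\mathbb{F}_p$. For $\ve{x}\in S(\ve{c})$, let $T(\ve{x})\subseteq\mathbb{F}_p$ consist of the $m$ pairs $(i,\text{colour of }x_i)$ with $i\in D(\ve{x},\ve{c})$. For two words on the sphere, $\partial(\ve{x},\ve{y})$ equals the size of the symmetric difference of $T(\ve{x})$ and $T(\ve{y})$.

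Partition the sphere according to the sums $\sum_{z\in T(\ve{x})}z^j$ for $1\leq j\leq t$. If two words of one class are at distance at most $2t$, then the disjoint sets $T(\ve{x})\setminus T(\ve{y})$ and $T(\ve{y})\setminus T(\ve{x})$ have the same size, which is at most $t$, and the same first $t$ power sums. Since $p>t$, Newton's identities show that they are equal. Hence both are empty and $\ve{x}=\ve{y}$. \qed
\end{proof}

We fix such a partition of every sphere and call its classes \emph{cells}. Cells with different centres count as different, so every word lies in exactly $M$ cells.

\subsection{Conflicts between Different Cells}
When two words from different cells are too close, it suffices to discard one of them. The following rule decides which one.

\begin{definition}[Threat]\label{def:threat}
Let $\ve{x}$ lie in a cell $F$ with centre $\ve{c}$. A cell $F'\neq F$ with centre $\ve{c}'$ \emph{threatens} $(\ve{x},F)$ if it contains a word $\ve{y}$, possibly equal to $\ve{x}$, such that $\partial(\ve{x},\ve{y})\leq2t$ and
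\begin{equation}\label{eq:threat}
|\Delta\cap D(\ve{y},\ve{c}')|\leq|\Delta\cap D(\ve{x},\ve{c})|,\qquad\text{where }\Delta=\{i:x_i\neq y_i\}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:threats}
Every pair $(\ve{x},F)$ is threatened by $O(MN^{7t/4}Q^{3t})$ cells.
\end{lemma}
\begin{proof}
For each threatening cell, fix a word $\ve{y}$ as in Definition~\ref{def:threat}. Put $j=|\Delta|$ and $b=|\Delta\cap D(\ve{y},\ve{c}')|$, and let $f$ be the number of coordinates $i\in\Delta\setminus D(\ve{y},\ve{c}')$ with $\partial(x_i,y_i)=2$. Then
\[
b+f\leq j\qquad\text{and}\qquad j+f\leq2t .
\]
There are $O(1)$ such triples $(j,b,f)$. We count the cells with a given triple in two ways.

\emph{Counting by words.} By \eqref{eq:threat}, at least $b$ elements of $\Delta$ lie in $D(\ve{x},\ve{c})$. So there are at most $m^bN^{j-b}(2Q)^j$ choices for $\ve{y}$. Given $\ve{y}$, the set $D(\ve{y},\ve{c}')$ must contain $b$ elements of $\Delta$, which leaves at most
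\[
2^j\binom{N-b}{m-b}Q^m\leq2^j\left(\frac mN\right)^bM
\]
choices for $\ve{c}'$. The word and the centre determine the cell. The number of cells is therefore
\begin{equation}\label{eq:count1}
O\big(M\,N^{\,j-b/2}\,Q^{2t}\big).
\end{equation}

\emph{Counting by centres.} Let $E\subseteq\Delta$ consist of the $b+f$ coordinates counted by $b$ and $f$. There are at most $(2NQ)^{b+f}$ choices for $E$ and the entries of $\ve{c}'$ on $E$. We compare $\ve{c}'$ with $\ve{x}$ on the remaining coordinates. Outside $\Delta$ we have $x_i=y_i$, so the sides of $x_i$ and $c_i'$ differ at $m-b$ coordinates, and $x_i=c_i'$ at the others. At each of the $j-b-f$ coordinates of $\Delta\setminus E$ we have $c_i'=y_i$, and $x_i$ is on the opposite side. Thus, outside $E$, the centre $\ve{c}'$ agrees with $\ve{x}$ except at $m+a$ coordinates where the sides differ, with $a=j-2b-f$. Since $|a|\leq2t$, this leaves at most
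\[
\binom N{m+a}Q^{m+a}=O\big(MN^{a/4}Q^a\big)
\]
choices. By Lemma~\ref{lem:blocks}, each centre has at most $(2NQ)^t$ cells. The total exponent of $Q$ is $t+j-b\leq3t$, and the number of cells is
\begin{equation}\label{eq:count2}
O\big(M\,N^{\,t+j/4+b/2+3f/4}\,Q^{3t}\big).
\end{equation}

The exponents of $N$ in \eqref{eq:count1} and \eqref{eq:count2} add up to
\[
t+\frac{5j+3f}4\leq t+\frac54\cdot2t=\frac{7t}2,
\]
so one of them is at most $7t/4$. \qed
\end{proof}

\begin{theorem}\label{thm:bipartite}
For every $t\geq1$ there are $c_t>0$ and $N_t$ such that, for all $N\geq N_t$ and $Q\geq1$, the space $V^N$ contains a code of minimum bipartite distance greater than $2t$ and density at least $c_tN^{-7t/4}Q^{-3t}$.
\end{theorem}
\begin{proof}
Let $A\geq1$ be the upper bound from Lemma~\ref{lem:threats}. Select every cell independently with probability $1/(2A)$. Keep a word $\ve{x}$ if it lies in a selected cell $F$ and no selected cell threatens $(\ve{x},F)$.

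For each of the $M$ cells $F$ containing $\ve{x}$, this happens with probability at least $1/(4A)$. These $M$ events are disjoint, since any other cell containing $\ve{x}$ threatens $(\ve{x},F)$. The expected density of the kept words is thus at least $M/(4A)$, which has the claimed order.

Suppose that two distinct kept words, with cells $F$ and $F'$, are at distance at most $2t$. Then $F\neq F'$ by Lemma~\ref{lem:blocks}. Inequality \eqref{eq:threat} holds for at least one of the two orders of the words. So one of them is threatened by the selected cell of the other, a contradiction. \qed
\end{proof}

\section{Bounds on the Redundancy}\label{sec:bounds}
To apply codes over a finite alphabet, we replace each piece by a colour. A word of length at most $n^\varepsilon$ has $O(n^{2t\varepsilon})$ words within burst distance $2t$. For large $n$, greedy colouring therefore gives a map $\chi$ from the words of length at most $n^\varepsilon$ to $\Z_Q$, where $Q=\lceil n^{3t\varepsilon}\rceil$, such that
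\begin{equation}\label{eq:colour}
\chi(\ve{u})\neq\chi(\ve{u}')\qquad\text{whenever }0<d_{\mathrm B}(\ve{u},\ve{u}')\leq2t .
\end{equation}

\subsection{Bounds for Errors of Bounded Length}
\begin{theorem}\label{thm:hamming}
Fix $q,t,\ell$ and $0<\varepsilon<1$. For every nonempty $\cL\subseteq\{1,\dots,\ell\}$ and all large $n$,
\begin{equation}\label{eq:upper}
R_\cL(n,t)\leq H\big(n,\lceil n^\varepsilon\rceil,t\big)+\varepsilon\log n .
\end{equation}
Conversely, there is a constant $c=c(q,\ell)>0$ such that
\begin{equation}\label{eq:lower}
R_{\{1,\dots,\ell\}}(n,t)\geq H\big(\lfloor cn\rfloor,\ell+1,t\big)-O(1).
\end{equation}
\end{theorem}
\begin{proof}
For \eqref{eq:upper}, apply Theorem~\ref{thm:pieces} and \eqref{eq:colour} with $\varepsilon/(3t)$ in place of $\varepsilon$, so that $Q=\lceil n^\varepsilon\rceil$. Map $\ve{x}\in X$ to $(\chi(\ve{x}^{(i)}))_{i=1}^n\in\Z_Q^n$. If $0<d(\ve{x},\ve{y})\leq2t$, then the images of $\ve{x}$ and $\ve{y}$ have Hamming distance between $1$ and $2t$, by \eqref{eq:pieces} and \eqref{eq:colour}. The preimage of any code with minimum Hamming distance greater than $2t$ therefore corrects $t$ errors. By averaging, some translate of an optimal such code has a preimage of size at least $|X|\,q^{-H(n,Q,t)}$.

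For \eqref{eq:lower}, let $\cC$ be an optimal code and let $\delta$ be its density. The greedy bound gives $\delta=\Omega(n^{-2t})$. Write an infinite uniformly random word as $0^{g_1}a_10^{g_2}a_2\cdots$ with $a_i\neq0$. The gaps $g_i$ are independent, and each value in $\{\ell,\dots,2\ell\}$ has probability at least $\theta=q^{-2\ell-1}$. We may thus generate a gap by declaring it \emph{free} with probability $\theta$. A free gap is uniform on $\{\ell,\dots,2\ell\}$, and any other gap follows the appropriate residual distribution.

Put $c=\theta/20$ and $N=\lfloor cn\rfloor$. By Chernoff's bound, except with probability $e^{-\Omega(n)}$, the first $\lfloor n/8\rfloor$ gaps include $N$ free ones and are terminated within the first $n/2$ symbols. Condition on everything except the vector $\ve{g}\in\{\ell,\dots,2\ell\}^N$ of the first $N$ free gaps, and let $\ve{x}(\ve{g})$ be the prefix of length $n$. Changing $\ve{g}$ shifts positions by at most $\ell N\leq n/2$. Hence there is a value of the conditioning for which these $N$ gaps are terminated within $\ve{x}(\ve{g})$ for every $\ve{g}$, and $\ve{x}(\ve{g})\in\cC$ for at least a $\delta/2$ fraction of all $\ve{g}$.

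Among these vectors, keep those whose coordinate sum has the most frequent residue modulo $\lambda+1$. Suppose that two distinct kept vectors $\ve{g},\ve{g}'$ differ in at most $2t$ coordinates. Their sums differ by at most $\lambda$ and are therefore equal. The distinct codewords $\ve{x}(\ve{g})$ and $\ve{x}(\ve{g}')$ then differ only in the lengths of at most $2t$ runs of zeros. Each such run can be adjusted by one duplication or deletion of length at most $\ell$, a contradiction. The kept vectors thus form a code of minimum Hamming distance greater than $2t$ and density at least $\delta/(2\lambda+2)$. \qed
\end{proof}

The proof of \eqref{eq:lower} only changes runs of zeros. It therefore also applies to codes that correct only tandem duplications and deletions, or only palindromic ones, of all lengths up to $\ell$.

\subsection{Bound for Errors of Fixed Length}
\begin{theorem}\label{thm:main}
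For all fixed $q\geq2$, $t\geq1$ and $\ell\geq1$,
\[
R_{\{\ell\}}(n,t)\leq\left(\frac{7t}4+o(1)\right)\log n .
\]
In particular, this redundancy suffices for $t$ palindromic duplications of length $\ell$, and for $t$ palindromic deletions of length $\ell$.
\end{theorem}
\begin{proof}
Fix $0<\varepsilon<1$. Take $X$ from Theorem~\ref{thm:pieces} and $\chi$ from \eqref{eq:colour}, with $Q=\lceil n^{3t\varepsilon}\rceil$. For a piece $\ve{u}$, define
\[
\phi(\ve{u})=\big(\lfloor|\ve{u}|/\ell\rfloor\bmod2,\ \chi(\ve{u})\big)\in V .
\]
Pieces at burst distance one are mapped to opposite sides, and $\partial$ is at most two on $V$. Hence $\partial(\phi(\ve{u}),\phi(\ve{u}'))\leq d_{\mathrm B}(\ve{u},\ve{u}')$ for all pieces. Let $\Phi(\ve{x})=(\phi(\ve{x}^{(i)}))_{i=1}^n$. By \eqref{eq:pieces} and \eqref{eq:colour}, any $\ve{x},\ve{y}\in X$ with $0<d(\ve{x},\ve{y})\leq2t$ satisfy
\[
0<\partial\big(\Phi(\ve{x}),\Phi(\ve{y})\big)\leq2t .
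\]
The metric $\partial$ is invariant under translations of the group $V^n$. So the preimage under $\Phi$ of any translate of the code from Theorem~\ref{thm:bipartite} corrects $t$ errors. By averaging, one of these preimages has density at least $c_tn^{-\varepsilon-7t/4}Q^{-3t}$ in $\Z_q^n$. Its redundancy is at most
\[
\left(\frac{7t}4+(9t^2+1)\varepsilon\right)\log n+O(1).
\]
As $\varepsilon$ was arbitrary, the theorem follows. \qed
\end{proof}

For even $\ell$, complementing every second symbol turns a code for $t$ palindromic duplications of length $\ell$ into a code for $t$ reverse-complement duplications of length $\ell$ \cite[Corollary 4.2]{Zabokritskiy26}. The bound of Theorem~\ref{thm:main} therefore holds for those errors as well when $\ell$ is even.

\subsection{Comparison with Codes for Bursts and for Substitutions}
Table~\ref{tab:comparison} compares Theorem~\ref{thm:main} with earlier bounds. It improves on the codes for arbitrary bursts from \cite{EnGad26} for every $t\geq5$, by a factor $n^{t/4-1-o(1)}$ in the guaranteed code size. The property of duplications that we exploit is Lemma~\ref{lem:cut}. It fails for arbitrary bursts, which can delete an anchor or split the run in front of it. Note that this is a comparison of upper bounds. It does not show that optimal codes for the two error types have different leading terms.

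\begin{table}[ht]
\centering
\caption{Coefficient of $\log n$ in the redundancy for $t\geq2$ palindromic duplications of length $\ell$, with $q,t,\ell$ fixed}
\label{tab:comparison}
\begin{tabular}{l@{\qquad}c}
\hline
Upper bound from the greedy argument & $2t$\\
Upper bound from codes for arbitrary bursts \cite{EnGad26} & $2t-1$\\
Upper bound from Theorem~\ref{thm:main} & $7t/4$\\
Lower bound from sphere packing \cite{Zabokritskiy26} & $t$\\
\hline
\end{tabular}
\end{table}

We have not closed the gap between $t$ and $7t/4$, but Theorem~\ref{thm:hamming} ties it to the classical problem of nonbinary codes with fixed distance \cite{Yekhanin04}. Suppose that
\[
\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \frac{H(n,\lceil n^\varepsilon\rceil,t)}{\log n}=t,
\]
that is, the Hamming bound has the right leading term over small polynomial alphabets. Then, by \eqref{eq:upper}, palindromic and tandem duplications of fixed length both have optimal redundancy $(t+o(1))\log n$. In the other direction, by \eqref{eq:lower}, codes with coefficient $t$ for duplications and deletions of all lengths up to $\ell$ would give $(\ell+1)$-ary codes that meet the Hamming bound to first order. The best published coefficient that we know to hold for every fixed alphabet is $2t-2$ for $t\geq2$ \cite{Yekhanin26}. That result concerns fixed alphabets, so it cannot be inserted into \eqref{eq:upper}. We do not know whether a fixed alphabet suffices there.

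\appendix

\section{Density of Regular Words}\label{app:regular}
We show that a uniformly random word of length $n$ violates each condition of Definition~\ref{def:regular} with probability $o(1)$.

Two substrings of length $\kappa$ at given distinct positions agree with probability $q^{-\kappa}$, whether or not they overlap. So (a) fails with probability at most $n^2q^{-\kappa}\leq1/n$.

The blocks of $L$ zeros in front of distinct strong anchors are disjoint. Since $\gamma K\geq2$ and $k=O(\log n)$, condition (b) fails with probability at most
\[
n(2k+1)^{K+1}q^{-L(K+1)}+kq^{-L}=o(1).
\]

Finally, $W$ consecutive positions contain $\lfloor W/(4L+1)\rfloor$ disjoint blocks of length $4L+1$. Each block equals $0^{4L}1$ independently with probability $q^{-4L-1}$. Since $W=q^{5L}$ and $q^L\geq n^\gamma$, condition (c) fails with probability at most
\[
n\exp\left(-q^{-4L-1}\left\lfloor\frac{W}{4L+1}\right\rfloor\right)=o(1).
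\]

\end{document}
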